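# A Minimax Optimal Method for Graph Based Anomaly Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly localization asks which of $d$ sensors are responsible for a change in a dependency graph. Hara et al. (2015) proved that a convex quadratic program finds them when a spectral condition holds with a gap $\gamma$. Their guarantee requires order $d^2\log d/\gamma^2$ samples. We give a polynomial-time method that succeeds under a strictly weaker condition, and we determine the optimal sample size. For Gaussian covariance or precision matrices of bounded spectral norm, with at most $s$ changed entries per faulty sensor, it is of order
$$\frac{s^2}{\gamma^2}\log\Big(1+\frac{\sqrt{d\log d}}{s}\Big)$$
whenever this quantity is at least $d$. Without sparsity, this is $d^{3/2}\sqrt{\log d}/\gamma^2$, a rate that the quadratic program provably misses. The method allows any number of faults and needs neither that number, nor $s$, nor $\gamma$. We also obtain the optimal tolerance to arbitrary entrywise errors, with an asymptotically sharp constant.

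## 1 Introduction

In anomaly localization, one compares current sensor readings with readings from normal operation and names the sensors that have failed. Idé et al. [2, 3] approached this task by comparing two graphs of inter-sensor dependencies. A changed edge implicates both of its endpoints, so the difficulty is to decide which endpoint is at fault.

Several guarantees are known. Hara et al. [1] cast the task as a sparsest subgraph problem. Their main theorem shows that a convex quadratic program (QP) recovers the healthy set under a spectral condition, without knowing its size. A later nonparametric study [4] proves consistency for the exact, NP-hard problem with known size. The closest recent work is by Yan and Levin [5], who recover node-sparse differences between networks by semidefinite programming (SDP). They assume independent noise entries and that each faulty node has more changed edges than there are faulty nodes. Their SDP is minimax optimal when every entry between a faulty and a healthy node is bounded below in magnitude.

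These results leave a question open: how many samples are needed under the condition of [1], and can an efficient method attain that number? The condition allows sparse changes and many faults. In addition, the errors of estimated covariance and precision matrices are dependent across entries.

This paper makes two contributions, summarized in Table 1. First, we replace the spectral condition by a weaker *margin* condition and give an SDP method with the optimal entrywise tolerance. Second, we determine the minimax sample size and attain it with the same method. The key observation is that a margin for the absolute changes implies a margin for the squared changes, which can be estimated without bias.

**Table 1.** Orders of the guarantees at confidence $1-1/d$, with model constants suppressed. Condition (1) below implies margin $\gamma=\delta\mu$.

| Method | Hypothesis | Entrywise tolerance | Sample size |
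|---|---|---|---|
| Convex QP [1] | Condition (1) | $\gamma/\{2(1+\delta)d\}$ | $(1+\delta)^2d^2\log d/\gamma^2$ |
| Proposed, with the estimators of [1] | Margin | $\gamma/(2s)$ | $s^2\log d/\gamma^2$ |
| Proposed, with split samples | Margin, bounded spectral norm | | $d+\frac{s^2}{\gamma^2}\log(1+\frac{\sqrt{d\log d}}{s})$ |
| Limit for every method | Condition (1), bounded spectral norm | $\gamma/\{2(s-\sqrt s)\}$ | $\frac{s^2}{\gamma^2}\log(1+\frac{\sqrt{d\log d}}{s})$ |

Several ingredients come from earlier work. Luz and Schrijver [6] showed that an SDP dominates the convex QP bounds on the independence number. Our relaxation is a standard one for $k$-subgraph problems [7]. Monotonicity of SDP certificates [8] and their analysis through spectral norms and row sums [9] are also standard. Products of independent estimates are used in covariance testing [10], and repeated observations are exploited in [5]. The form of our rate, the thresholding and the lower-bound technique come from sparse signal detection [11, 12, 13]. For $s\asymp d$, our rate corresponds to the threshold found in [5] for independent noise.

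## 2 Graph-based Anomaly Localization

For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{2,\infty}$ denote the spectral norm, the Frobenius norm, the largest absolute entry and the largest Euclidean row norm. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The product $\circ$, the order $\le$ and scalar functions act entrywise. The indicator vector of a set $S$ is $\mathbf 1_S$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 2.1 Problem Definition

Let $\Lambda_{\rm A},\Lambda_{\rm B}\in\mathbb R^{d\times d}$, $d\ge2$, be the symmetric adjacency matrices of the reference and target graphs. Put $\Delta=\Lambda_{\rm B}-\Lambda_{\rm A}$ and $\Gamma=|\Delta|$.

**Assumption 1.** *The sensors are partitioned into a nonempty healthy set $\mathcal I$ and a faulty set $\mathcal J$, and $\Gamma_{\mathcal I\mathcal I}=0$.*

**Problem 1.** *Recover $\mathcal I$ from two independent datasets, each with $2n$ i.i.d. observations, drawn from the reference and target distributions.*

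We write $k=|\mathcal I|$ and $u=\mathbf 1_{\mathcal I}$. Let $s\in\{1,\dots,d\}$ bound the number of nonzero entries in each *faulty* row of $\Gamma$, and put $\bar s=\min\{s,k\}$. The choice $s=d$ is always valid. For a failure probability $\eta\le1/2$, we put $L=\log(d/\eta)$.

### 2.2 Graph Representation of Data

Our deterministic results apply to any symmetric representation. For the statistical results, we use two. In a *covariance graph*, the data follow $\mathcal N(0,\Lambda)$. In a *Gaussian graphical model* (GGM), they follow $\mathcal N(0,\Lambda^{-1})$. We keep the signs of the covariances. The version with absolute covariances in [1] is covered by Theorem 2 and Corollary 1.

## 3 A Minimax Optimal Anomaly Localization Method

We first recall the guarantee to be improved, and then introduce the margin and the method. Proofs are in the supplemental material after the references.

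### 3.1 Existing Approach: Convex Quadratic Programming

Given an estimate $\hat\Gamma$, Hara et al. minimize $z^\top(\hat\Gamma+\mu I_d)z$ over the probability simplex and return the support of the solution. They assume that, for some $\delta>0$,
$$\mu+\lambda_{\min}(\Gamma)>0,\qquad \min_{j\in\mathcal J}(\Gamma u)_j\ge(1+\delta)\mu. \tag{1}$$
Their Theorem 2 gives exact recovery when $\|\hat\Gamma-\Gamma\|_{\max}<B_\delta\mu/d$, where their constant simplifies to $B_\delta=\delta/\{2(1+\delta)\}$. Their Theorem 4 deduces a sample size of order $(1+\delta)^2d^2L/(\delta\mu)^2$.

### 3.2 The Margin Formulation

For $K=1,\dots,d$, let
$$\mathcal X_K=\{X\succeq0:\ 0\le X_{ij}\le X_{ii}\ \text{for all }i,j,\ \ \operatorname{tr}X=K,\ \ X\mathbf 1=K\operatorname{diag}(X)\}.$$
This convex set contains $\mathbf 1_S\mathbf 1_S^\top$ whenever $|S|=K$. Let $b(X)=\sum_{j\in\mathcal J}X_{jj}$ be the weight that $X$ puts on faulty sensors.

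**Definition 1 (Margin).** *A symmetric matrix $H$ has margin $h$ if $H_{\mathcal I\mathcal I}=0$ and*
$$\langle H,X\rangle\ge2h\,b(X)\quad\text{for all }X\in\mathcal X_k\cup\{\mathbf 1_S\mathbf 1_S^\top:|S|\ge k\}.$$

**Lemma 1.**

*(a) If $H\ge0$, it suffices to check the inequality on $\mathcal X_k$.*

*(b) Suppose a symmetric $\Gamma'\le\Gamma$ with $\Gamma'_{\mathcal I\mathcal I}=0$ satisfies (1). Then $\Gamma$ has margin $\delta\mu$. In particular, this holds if $\Gamma$ itself satisfies (1).*

*(c) Suppose $\Gamma$ has margin $\gamma>0$. Then $(\Gamma-a)_+$ has margin $\gamma-a\bar s$ for every $a\ge0$, and $\Gamma\circ\Gamma$ has margin $\gamma^2/\bar s$.*

*(d) Let $H$ have margin $h$. Let $H'$ and $D\ge0$ be symmetric and vanish on $\mathcal I\times\mathcal I$. If $H'\ge H-D$ and every faulty row of $D$ sums to at most $\rho$, then $H'$ has margin $h-\rho$.*

A positive margin is strictly weaker than (1). Take two disjoint stars, each with a faulty center and two healthy leaves, with edge weights $1$ and $2$ respectively. Then $-\lambda_{\min}(\Gamma)=2\sqrt2$ exceeds the smaller row sum $2$, so (1) fails. Part (b) still applies after lowering all weights to $1$. The next result generalizes this example.

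**Proposition 1.** *If every nonempty $S\subseteq\mathcal J$ has more than $|S|$ healthy neighbors in $\Gamma$, then $\Gamma$ has a positive margin. When $\Gamma_{\mathcal J\mathcal J}=0$, a positive margin is equivalent to $\mathcal I$ being the unique largest set $S$ with $\Gamma_{SS}=0$.*

### 3.3 Proposed Method with Semidefinite Programming

The method takes a list of pairs $(W,\nu)$, where $W$ is a symmetric matrix of change scores and $\nu\ge0$ is a noise level. A set $S$ *passes* if, for every pair in the list,
$$\|W_{SS}\|\le\nu\qquad\text{and}\qquad\|W_{SS}\mathbf 1\|_\infty\le\nu .$$

**Algorithm 1 (Relax and Test)**

1. For each pair $(W,\nu)$ and each $K=1,\dots,d$, find $\hat X\in\mathcal X_K$ that minimizes $\langle W,X\rangle$ up to an additive error $\nu$.
2. From each $\hat X$, form a candidate set from the indices of its $K$ largest diagonal entries.
3. Return a largest candidate that passes, or the empty set if none does.

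For $1<K<d$, the average of the matrices $\mathbf 1_S\mathbf 1_S^\top$ with $|S|=K$ is strictly feasible, and the cases $K=1,d$ are trivial. Hence, for $\nu>0$, each SDP is solved in time polynomial in the input size and $\log(1/\nu)$.

The analysis measures noise in the norm $\|N\|_u=\max\{\|N\|,\|Nu\|_\infty\}$.

**Theorem 1.** *Suppose $\mathcal I$ passes. Suppose also that one pair in the list satisfies $W=H+N$, where $\|N\|_u\le\nu$ and $H$ has margin $h>4\nu$. Then Algorithm 1 returns $\mathcal I$.*

The first consequence strengthens [1, Theorem 2] in its own error model. The input $\mu$ of the QP is replaced by an upper bound $\epsilon$ on the error.

**Theorem 2.** *Let $\Gamma$ have margin $\gamma>0$, and let $\hat\Gamma$ be symmetric with $\|\hat\Gamma-\Gamma\|_{\max}\le\epsilon<\gamma/(2\bar s)$. For any $0\le\nu<(\gamma-2\bar s\epsilon)/4$, Algorithm 1 with the single pair $((\hat\Gamma-\epsilon)_+,\nu)$ returns $\mathcal I$.*

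*Conversely, let $2\le s<d$ and $\epsilon>\gamma/\{2(s-\sqrt s)\}$. Then no function of $\hat\Gamma$ always recovers $\mathcal I$, even if $k=d-1$ and (1) holds with $\delta\mu=\gamma$.*

**Corollary 1.** *Let $\Gamma$ have margin $\gamma>0$. Suppose that, with probability at least $1-\eta$, symmetric estimates of $\Lambda_{\rm A}$ and $\Lambda_{\rm B}$ both have entrywise error at most $\kappa\sqrt{L/n}$. Take $\hat\Gamma=|\hat\Lambda_{\rm B}-\hat\Lambda_{\rm A}|$, $\epsilon=2\kappa\sqrt{L/n}$ and $\nu=\epsilon/4$. If $n>36\kappa^2\bar s^2L/\gamma^2$, then $\mathcal I$ is recovered with probability at least $1-\eta$.*

The graphical Lasso has such an error bound under the conditions of [14, Theorem 1], which are also assumed in [1, Theorem 4]. In that setting, the factor $(1+\delta)^2d^2$ is therefore reduced to $\bar s^2$.

### 3.4 Finite Sample Consistency

An entrywise analysis ignores cancellation among the errors. We exploit this cancellation by splitting each dataset into two halves of size $n$. From each half, compute the unbiased estimate
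$$\hat\Lambda=\frac1n\sum xx^\top\ \ \text{(covariance graph)},\qquad \hat\Lambda=(n-d-1)\Big(\sum xx^\top\Big)^{-1}\ \ \text{(GGM)}.$$
This gives two independent estimates $\hat\Delta^{(1)},\hat\Delta^{(2)}$ of $\Delta$.

Let $M$ be a known bound on $\|\Lambda_{\rm A}\|$ and $\|\Lambda_{\rm B}\|$, and let $\phi_t(z)=\operatorname{sign}(z)(|z|-t)_+$. For $r=1,\dots,d$, define
$$\ell_r=\log\Big(1+\frac{\sqrt{dL}}r\Big),\qquad \psi_r=r\ell_r+L,\qquad t_r=\begin{cases}C_1M\sqrt{\ell_r/n},&r<\sqrt{dL},\\0,&r\ge\sqrt{dL},\end{cases}$$
$$W_r=\phi_{t_r}(\hat\Delta^{(1)})\circ\hat\Delta^{(2)},\qquad \nu_r=C_2M^2\psi_r/n .$$
The following is our main result.

**Theorem 3.** *There are universal constants $C_1,C_2,C$ for which the following holds. Suppose $L\le d$ and $\Gamma$ has margin $\gamma>0$. For example, (1) may hold with $\delta\mu=\gamma$.*

*(i) For covariance graphs and for GGMs, Algorithm 1 with the list $(W_r,\nu_r)_{r=1}^d$ returns $\mathcal I$ with probability at least $1-\eta$ if*
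$$n\ge C\Big(d+\frac{M^2\bar s\,\psi_s}{\gamma^2}\Big).$$

*(ii) For covariance graphs, Algorithm 1 with the single pair $(W_d,\nu_d)$ returns $\mathcal I$ with probability at least $1-\eta$ if*
$$n\ge C\Big(\sqrt{dL^3}+\frac{M^2\bar s\sqrt{dL}}{\gamma^2}\Big).$$

The only inputs besides the data are $M$ and $\eta$. Neither graph has to be sparse, and no incoherence condition is needed. The spectral norm bound is an assumption that Corollary 1 does not make.

Since $\psi_s\le2\sqrt{dL}$, the second term in (i) is always $O(M^2k\sqrt{dL}/\gamma^2)$. Part (ii) shows that dense covariance changes can be localized from far fewer observations than there are sensors.

## 4 Theoretical Evaluation

We compare Theorem 3 first with the best possible method and then with the QP.

### 4.1 Comparison with Arbitrary Methods

Define
$$n^*=\frac{s^2}{\gamma^2}\log\Big(1+\frac{\sqrt{d\log d}}s\Big).$$

**Theorem 4.** *There is a universal $c>0$ for which the following holds in both graph representations. Let $d\ge50$, $4\le s\le d$, $0<\gamma\le\sqrt s/16$ and $n\le cn^*$. Then every estimator fails with probability at least $1/2$ on some instance that has a single faulty sensor, has at most $s$ changed entries in its row, satisfies $\|\Lambda_{\rm A}\|,\|\Lambda_{\rm B}\|\le2$, and satisfies (1) with $\delta\mu=\gamma$.*

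Take $M=2$ and $\eta=1/d$. The function $r\mapsto r\ell_r$ is increasing and $\ell_1\gtrsim L$, so $s\psi_s/\gamma^2\asymp n^*$. Theorems 3 and 4 therefore give the following.

**Corollary 2.** *For the parameters of Theorem 4, if $n^*\ge d$, the minimax sample size is of order $n^*$. This holds both under (1) with $\delta\mu=\gamma$ and under margin $\gamma$. Algorithm 1 attains it in polynomial time without knowing $k$, $s$ or $\gamma$.*

Thus, at a given margin, localizing arbitrarily many faults costs only a constant factor more samples than localizing one.

For covariance graphs, the restriction $n^*\ge d$ can be dropped in two ranges. If $s\le d^{1/2-a}$ for a fixed $a>0$, Corollary 1 attains the rate. If $s\ge\sqrt{d\log d}$ and $\gamma^2\le s/\log d$, Theorem 3(ii) attains it.

### 4.2 Comparison with the Convex QP

**Proposition 2.** *There are universal $c,C>0$ for which the following holds. Let $2\le s<d$, $\gamma\le\sqrt s/(8\log d)$ and $C\log d\le n\le cs^2/\gamma^2$. For large $d$, there is a covariance instance with $M=2$ and $s$ changed entries in its faulty row that satisfies (1) with $\delta\mu=\gamma$. On this instance, with probability $1-o(1)$ as $d\to\infty$, the QP based on empirical covariances fails for every $\mu\ge0$.*

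With $s=d-1$, the QP fails up to order $d^2/\gamma^2$ samples. A sharper analysis of the QP therefore cannot give Theorem 3.

## 5 Conclusion

We weakened the hypothesis of the consistency theorem of Hara et al. and obtained the optimal entrywise tolerance. We also determined the minimax sample size when it is at least $d$, and attained it by an adaptive polynomial-time method. We have not optimized the constants or tested the method numerically. Two questions left open are the optimal rate for dense GGMs with $n<d$, and the optimal dependence on $k$ when $k\ll d$.

# Supplemental Material

## A Proofs of the Deterministic Results

We start with a decomposition. Let $X\in\mathcal X_k$, $x=\operatorname{diag}(X)$ and $y=x-u$. For every vector $v$, the Cauchy–Schwarz inequality gives
$$k^2(v^\top x)^2=(v^\top X\mathbf 1)^2\le(v^\top Xv)(\mathbf 1^\top X\mathbf 1)=k^2\,v^\top Xv.$$
Thus $X\succeq xx^\top$, and in particular $0\le x_i\le1$. The entries of $y$ on $\mathcal J$ are nonnegative and sum to $b(X)$. Those on $\mathcal I$ are nonpositive and sum to $-b(X)$. With $V=X-xx^\top+yy^\top$, we obtain
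$$X=uu^\top+yu^\top+uy^\top+V,\qquad V\succeq0,\qquad \operatorname{tr}V=\|y\|_1=2b(X). \tag{2}$$

### A.1 Proof of Lemma 1

(a) Let $|S|\ge k$, and let $X\in\mathcal X_k$ be the average of $\mathbf 1_{S'}\mathbf 1_{S'}^\top$ over the $k$-subsets $S'$ of $S$. Then $X\le(k/|S|)\mathbf 1_S\mathbf 1_S^\top$ and $b(X)=(k/|S|)|S\cap\mathcal J|$. Since $H\ge0$, the inequality for $X$ implies the one for $\mathbf 1_S\mathbf 1_S^\top$.

(b) The vector $\Gamma'u$ vanishes on $\mathcal I$. For $X\in\mathcal X_k$, (2) and (1) give
$$\langle\Gamma,X\rangle\ge\langle\Gamma',X\rangle=2y^\top\Gamma'u+\langle\Gamma',V\rangle\ge2(1+\delta)\mu\,b(X)-2\mu\,b(X).$$
Now apply (a).

(c) Let $X\in\mathcal X_k$. Every nonzero entry of $\Gamma$ lies in a faulty row or column. Row $j$ of $X$ has entries at most $X_{jj}$ and sum $kX_{jj}$. Hence
$$\sum_{(i,j):\,\Gamma_{ij}\ne0}X_{ij}\le2\bar s\,b(X).$$
It follows that $\langle(\Gamma-a)_+,X\rangle\ge2(\gamma-a\bar s)b(X)$. By Cauchy–Schwarz,
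$$(2\gamma\,b(X))^2\le\langle\Gamma,X\rangle^2\le2\bar s\,b(X)\,\langle\Gamma\circ\Gamma,X\rangle.$$
Both claims now follow from (a).

(d) Every $X$ in Definition 1 satisfies $0\le X_{ji}\le X_{jj}$. Therefore $\langle D,X\rangle\le2\rho\,b(X)$. ∎

### A.2 Proof of Proposition 1

We may assume $m=|\mathcal J|\ge1$. Every $S\subseteq\mathcal J$ has at least $(1+1/m)|S|$ healthy neighbors. By the max-flow min-cut theorem, there is a nonnegative $\mathcal J\times\mathcal I$ matrix $P$, supported on changed edges, with row sums $1+1/m$ and column sums at most $1$. Then $\|P\|\le\sqrt{1+1/m}<1+1/m$. A small multiple of the symmetric matrix with off-diagonal blocks $P$ and $P^\top$ thus satisfies the hypothesis of Lemma 1(b).

A positive margin makes $\mathcal I$ the unique largest unchanged set, by Definition 1. Conversely, suppose $\Gamma_{\mathcal J\mathcal J}=0$ and there is no positive margin. Then some nonempty $S\subseteq\mathcal J$ has at most $|S|$ healthy neighbors. Replacing those neighbors by $S$ in $\mathcal I$ gives another unchanged set of size at least $k$. ∎

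### A.3 Proof of Theorem 1

*The set $\mathcal I$ is a candidate.* Let $\hat X$ be computed for the stated pair and $K=k$. By (2),
$$|\langle N,\hat X-uu^\top\rangle|\le2\|y\|_1\|Nu\|_\infty+\|N\|\operatorname{tr}V\le6\nu\,b(\hat X).$$
Since $uu^\top$ is feasible,
$$\nu\ge\langle W,\hat X-uu^\top\rangle\ge(2h-6\nu)\,b(\hat X).$$
Thus $b(\hat X)<1/2$. Every faulty diagonal entry of $\hat X$ is then below $1/2$, and every healthy one is above $1/2$.

*No other set of size at least $k$ passes.* Let $S\ne\mathcal I$ with $|S|\ge k$. Put $S_+=S\setminus\mathcal I$, $S_-=\mathcal I\setminus S$ and $b=|S_+|$. Then $b\ge1$ and $|S_-|\le b$. Let $Y=\mathbf 1_S\mathbf 1_S^\top-\mathbf 1_{S\cap\mathcal I}\mathbf 1_{S\cap\mathcal I}^\top$. We have $\langle H,Y\rangle\ge2hb$ and
$$\langle N,Y\rangle=2\,\mathbf 1_{S_+}^\top N(u-\mathbf 1_{S_-})+\mathbf 1_{S_+}^\top N\mathbf 1_{S_+}\ge-5\nu b.$$
Hence $\langle W,Y\rangle>3\nu b$. If $S$ passed, we would instead have
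$$\langle W,Y\rangle=2\,\mathbf 1_{S_+}^\top W\mathbf 1_S-\mathbf 1_{S_+}^\top W\mathbf 1_{S_+}\le3\nu b.\qquad∎$$

### A.4 Proofs of Theorem 2 and Corollary 1

The matrix $W=(\hat\Gamma-\epsilon)_+$ vanishes on $\mathcal I\times\mathcal I$, so $\mathcal I$ passes. Also $W\ge(\Gamma-2\epsilon)_+$. By Lemma 1(c) and (d), $W$ has margin $\gamma-2\bar s\epsilon$. Apply Theorem 1 with $N=0$. Corollary 1 follows because its hypothesis gives $3\bar s\epsilon<\gamma$.

For the converse, take two stars with different faulty centers, each with $s$ edges of weight $2\epsilon$. Both have smallest eigenvalue $-2\epsilon\sqrt s$ and faulty row sum $2\epsilon s$. Both therefore satisfy (1) with $\mu=2\epsilon s-\gamma$ and $\delta=\gamma/\mu$. The average of their adjacency matrices is within $\epsilon$ of each. ∎

## B Proof of Theorem 3

By rescaling, assume $M=1$. Put
$$\sigma=n^{-1/2},\qquad E=\hat\Delta^{(1)}-\Delta,\qquad F=\hat\Delta^{(2)}-\Delta.$$
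The estimation error from one half of one dataset has the form $\Lambda^{1/2}R\Lambda^{1/2}$. Here
$$R=Z^\top Z/n-I_d\qquad\text{or}\qquad R=(n-d-1)(Z^\top Z)^{-1}-I_d,$$
and $Z$ is an $n\times d$ standard Gaussian matrix. With probability at least $1-2e^{-z^2/2}$, the singular values of $Z$ lie in $[\sqrt n-\sqrt d-z,\ \sqrt n+\sqrt d+z]$ [16, Corollary 5.35].

Call an event *likely* if it fails with probability at most $e^{-20L}$. We intersect fewer than $100d^2$ likely events, so their total failure probability is below $\eta/2$. Hidden constants do not depend on $C_2$ or $C$, which are chosen last, in that order.

### B.1 Noise Bounds for $n\ge160d$

**Lemma 2.** *Let $n\ge160d$. There is an event of probability at least $1-\eta/2$, conditionally on which $E$ and $F$ are independent and*
$$\|\langle A,G\rangle\|_{\psi_2}\lesssim\sigma\|A\|_F$$
*for every fixed matrix $A$ and each $G\in\{E,F,E+F\}$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.*

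*Proof.* Let $\Omega$ be the set of $n\times d$ matrices with singular values in $[\sqrt n/2,3\sqrt n/2]$. We condition on all four matrices $Z$ lying in $\Omega$. This preserves independence, and the event fails with probability at most $8e^{-n/32}\le\eta/2$.

Since $\|\Lambda^{1/2}A\Lambda^{1/2}\|_F\le\|A\|_F$, it suffices to treat $f(Z)=\langle A,R\rangle$ for symmetric $A$ with $\|A\|_F=1$. Before conditioning, $\mathbb Ef=0$. The Wishart and inverse Wishart moment formulas [15] give, respectively,
$$\mathbb Ef^2=\frac2n\qquad\text{and}\qquad\mathbb Ef^2=\frac{2(\operatorname{tr}A)^2+2(n-d-1)}{(n-d)(n-d-3)}.$$
As $(\operatorname{tr}A)^2\le d$, both are $O(\sigma^2)$.

For $Z,Z'\in\Omega$, the matrices $U=Z^\top Z/n$ and $U'=Z'^\top Z'/n$ satisfy
$$\|U-U'\|_F\le3\sigma\|Z-Z'\|_F,\qquad\|U^{-1}-U'^{-1}\|_F\le16\|U-U'\|_F.$$
So the restriction of $f$ to $\Omega$ has a $48\sigma$-Lipschitz extension $\tilde f$ to all matrices. Gaussian concentration gives $\|\tilde f-\mathbb E\tilde f\|_{\psi_2}\lesssim\sigma$.

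By Chebyshev's inequality, the events $Z\in\Omega$, $|f|\lesssim\sigma$ and $|\tilde f-\mathbb E\tilde f|\lesssim\sigma$ intersect for suitable constants. Hence $|\mathbb E\tilde f|\lesssim\sigma$, and so $\|\tilde f\|_{\psi_2}\lesssim\sigma$. Conditioning on $Z\in\Omega$ makes $f=\tilde f$ and at most doubles tail probabilities. ∎

We work conditionally on this event through Section B.4 and use two published bounds.

* Talagrand's comparison theorem [17, Theorem 4.1] applies to any process with the sub-Gaussian bound of Lemma 2. For a bounded set $\mathcal A\ni0$ of matrices and $z\ge1$, it gives, with probability at least $1-e^{-z}$,
$$\sup_{A\in\mathcal A}|\langle A,G\rangle|\lesssim\sigma\Big(\mathbb E\sup_{A\in\mathcal A}\langle A,g\rangle+\sqrt z\sup_{A\in\mathcal A}\|A\|_F\Big),$$
where $g$ has i.i.d. standard Gaussian entries.
* A symmetric matrix with independent centered Gaussian entries on and above the diagonal, of variances at most $T_{ij}^2$, has expected spectral norm $\lesssim\|T\|_{2,\infty}+\|T\|_{\max}\sqrt{\log d}$ [18, Theorem 1.1].

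First take $\mathcal A$ to be the unit ball in the span of fixed orthonormal matrices $A_1,\dots,A_p$. With probability at least $1-e^{-z}$,
$$\sum_{l=1}^p\langle A_l,G\rangle^2\lesssim\sigma^2(p+z). \tag{3}$$
Next fix a symmetric $T$ and take $\mathcal A=\{T\circ vv^\top:\|v\|_2\le1\}$. Its elements have Frobenius norm at most $\|T\|_{\max}$. So it is likely that
$$\|T\circ G\|\lesssim\sigma\big(\|T\|_{2,\infty}+\sqrt L\,\|T\|_{\max}\big). \tag{4}$$
Applying (3) with $p=1$ and $z=20L$ to each coordinate of $(T\circ G)u$, we also get
$$\|T\circ G\|_u\lesssim\sigma\sqrt L\,\|T\|_{2,\infty}. \tag{5}$$

### B.2 The Healthy Set Passes

For each row $j$ and each size $p$, apply (3) with $z=p\log(ed/p)+20L$ and take a union bound over the at most $(ed/p)^p$ sets $P$ of that size. For a universal $C_3$, we obtain
$$\sum_{i\in P}E_{ji}^2\le C_3\sigma^2\{p\log(ed/p)+L\}\qquad\text{for all }j\text{ and all }P\text{ with }|P|=p\ge1 .$$
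Let $t^2=aC_3\sigma^2$ with $a\ge0$, and take $P=\{i:|E_{ji}|>t\}$. We have $\phi_t(z)^2\le(z^2-t^2)_+$ and $\max_{p>0}\{p\log(ed/p)-ap\}=de^{-a}$. Therefore
$$\|\phi_t(E)\|_{2,\infty}^2\le C_3\sigma^2(de^{-a}+L).$$

Set $C_1=\sqrt{2C_3}$ and $t=t_r$. If $r<\sqrt{dL}$, then $a=2\ell_r$, so $de^{-a}\le r^2/L$, and also $\psi_r\gtrsim r+L$. If $r\ge\sqrt{dL}$, then $a=0$ and $\psi_r\asymp\sqrt{dL}$. In both cases,
$$\sigma\sqrt L\,\|\phi_{t_r}(E)\|_{2,\infty}\lesssim\sigma^2\psi_r. \tag{6}$$

Let $N_r=\mathbb 1\{\Gamma=0\}\circ\phi_{t_r}(E)\circ F$. This is the part of $W_r$ on the unchanged entries. Conditioning on $E$ and using (5) and (6) gives
$$\|N_r\|_u\lesssim\sigma^2\psi_r\qquad(r=1,\dots,d). \tag{7}$$
Since $W_r$ and $N_r$ agree on $\mathcal I\times\mathcal I$, the set $\mathcal I$ passes when $C_2$ is large.

For part (i), it remains to find a decomposition $W_s=H+N$ such that
$$\|N\|_u\lesssim\sigma^2\psi_s\qquad\text{and}\qquad H\text{ has margin }\frac{\gamma^2}{2\bar s}-O(\sigma^2\psi_s). \tag{8}$$
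For large $C_2$ and $C$, Theorem 1 then applies.

### B.3 The Case $s<\sqrt{dL}$

Take $N=N_s$ and $H=W_s-N_s$. Then $H$ vanishes wherever $\Gamma$ does. On a changed entry, write $\phi_{t_s}(\Delta_{ij}+E_{ij})=\Delta_{ij}+e$, where $|e|\le|E_{ij}|+t_s$. Then
$$H_{ij}=(\Delta_{ij}+e)(\Delta_{ij}+F_{ij})=\tfrac12\big\{\Delta_{ij}^2+(\Delta_{ij}+e+F_{ij})^2-e^2-F_{ij}^2\big\}\ge\tfrac12\Gamma_{ij}^2-D_{ij}.$$
Here $D_{ij}=t_s^2+E_{ij}^2+F_{ij}^2$ on changed entries, and $D_{ij}=0$ elsewhere.

Each faulty row of $\Gamma$ has a fixed support of size at most $s$. By (3), every faulty row of $D$ therefore has sum
$$\lesssim st_s^2+\sigma^2(s+L)\lesssim\sigma^2\psi_s.$$
Lemma 1(c), Lemma 1(d) and (7) give (8).

### B.4 The Case $s\ge\sqrt{dL}$

Now $t_s=0$ and $\psi_s\asymp\sqrt{dL}$. With $G=E+F$,
$$W_s=\Delta\circ\Delta+\Delta\circ G+E\circ F.$$
By (5) and (6), $\|E\circ F\|_u\lesssim\sigma^2\sqrt{dL}$. The cross term $\Delta\circ G$ may be larger, so we absorb part of it into the signal.

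By (3), $\|G\|_{\max}\le\tau/2$, where $\tau=C_4\sigma\sqrt L$ for a universal $C_4$. Let $T=\Delta\circ\mathbb 1\{\Gamma\le\tau\}$, which is a fixed matrix. By (4) and $L\le d$,
$$\|T\circ G\|\lesssim\sigma\tau\sqrt d\lesssim\sigma^2\sqrt{dL}.$$

To control the row sums, define for $j\in\mathcal J$
$$\rho_j=\Big(\sum_{i\in\mathcal I}T_{ji}^2\Big)^{1/2},\qquad \xi_j=\rho_j^{-1}\sum_{i\in\mathcal I}T_{ji}G_{ji}.$$
We omit rows with $\rho_j=0$, since $(T\circ G)u$ vanishes there. The $\xi_j$ are inner products of $G$ with fixed orthonormal matrices. So (3) gives
$$\sum_j\xi_j^2\lesssim\sigma^2d,\qquad\max_j\xi_j^2\lesssim\sigma^2L.$$

For each $j$ with $|\xi_j|\le\rho_j/2$ and each $i\in\mathcal I$, set
$$Q_{ji}=Q_{ij}=\xi_jT_{ji}^2/\rho_j,$$
and let all other entries of $Q$ be zero. Then
$$|Q|\le\tfrac12\,T\circ T,\qquad\|Q\|_F^2\le2\tau^2\sum_j\xi_j^2\lesssim\sigma^4dL.$$
The vector $(T\circ G-Q)u$ vanishes on $\mathcal I$ and at each $j$ with $|\xi_j|\le\rho_j/2$. At every remaining $j$, its absolute value is $\rho_j|\xi_j|\le2\xi_j^2\lesssim\sigma^2L$. Hence
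$$N=E\circ F+T\circ G-Q\qquad\text{satisfies}\qquad\|N\|_u\lesssim\sigma^2\sqrt{dL}.$$

The remainder is
$$H=\Delta\circ\Delta+(\Delta-T)\circ G+Q,$$
which vanishes on $\mathcal I\times\mathcal I$. Where $\Gamma_{ij}>\tau$, we have $Q_{ij}=0$ and $|G_{ij}|\le\Gamma_{ij}/2$. Elsewhere, the middle term vanishes and $|Q_{ij}|\le\Gamma_{ij}^2/2$. Thus $H\ge\frac12\Gamma\circ\Gamma$, and Lemma 1(c) and (d) give (8). This proves part (i).

### B.5 Proof of Part (ii)

We have $t_d=0$ and $\psi_d\asymp\sqrt{dL}$. If $n\ge160d$, the argument of Section B.4 applies to $W_d$ for any value of $s$ and proves the claim. So assume $n<160d$. We no longer condition on the event of Lemma 2. Note that $n\ge\sqrt{dL^3}\ge L$.

We first show that, for a fixed symmetric $T$ and $G\in\{E,F\}$, on an intersection of likely events,
$$\|T\circ G\|_u\lesssim\|T\|_{2,\infty}\sqrt{L/n}+\|T\|L^2/n. \tag{9}$$
The spectral part is a tail version of the masked covariance bound of [19].

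Let $x\sim\mathcal N(0,\Lambda)$ with $\|\Lambda\|\le1$, and let $Y=T\circ xx^\top$. Centered jointly Gaussian variables satisfy $\mathbb E\alpha^2\beta^2\le3\,\mathbb E\alpha^2\,\mathbb E\beta^2$. For a unit vector $v$, it follows that
$$\mathbb E\|Yv\|_2^2=\sum_i\mathbb E\Big[x_i^2\Big(\sum_jT_{ij}v_jx_j\Big)^2\Big]\le3\sum_{i,j}T_{ij}^2v_j^2\le3\|T\|_{2,\infty}^2.$$
Since $\log n\lesssim L$, there is a universal $C_5$ with $\Pr(\|x\|_\infty^2>C_5L)\le e^{-20L}/n$. Put $\tilde Y=Y\,\mathbb 1\{\|x\|_\infty^2\le C_5L\}$. It is likely that $\tilde Y=Y$ for all $n$ observations in a half. Moreover,
$$\|\tilde Y\|\le C_5L\|T\|,\qquad\|\mathbb E\tilde Y^2\|\le3\|T\|_{2,\infty}^2,\qquad\|\mathbb EY-\mathbb E\tilde Y\|\le\|T\|_{2,\infty}\sqrt{3/n},$$
where the last bound uses Cauchy–Schwarz.

The matrix Bernstein inequality [20, Theorem 1.4] states that independent centered symmetric matrices with $\|Y_l\|\le\beta$ and $\|\sum_l\mathbb EY_l^2\|\le\omega$ satisfy
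$$\Pr\Big(\Big\|\sum_lY_l\Big\|\ge z\Big)\le2d\exp\Big(-\frac{z^2}{2\omega+2\beta z/3}\Big).$$
Applied to the copies of $\tilde Y-\mathbb E\tilde Y$, it gives the spectral part of (9). Each coordinate of $Yu$ is a product of two centered Gaussians with standard deviations at most $1$ and $\|T\|_{2,\infty}$. The scalar Bernstein inequality therefore gives the row-sum part.

Next we bound $E$. The singular value bound gives $\|Z\|\lesssim\sqrt d$, so $\|E\|\lesssim d/n$. For a fixed unit vector $v$, rotation invariance shows that $\|Z^\top Zv\|_2^2$ is distributed as $\chi(\chi+\chi')$, with independent $\chi\sim\chi_n^2$ and $\chi'\sim\chi^2_{d-1}$. This is likely to be $O(nd)$, in which case $\|Rv\|_2\lesssim\sqrt{d/n}$. Taking $v$ parallel to each column of $\Lambda^{1/2}$ gives $\|E\|_{2,\infty}\lesssim\sqrt{d/n}$.

Finally, write $W_d=\Gamma\circ\Gamma+N$ with
$$N=\Delta\circ E+(\Delta+E)\circ F.$$
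Since $\|\Delta\|\le1\lesssim d/n$, both $T=\Delta$ and $T=\Delta+E$ satisfy $\|T\|_{2,\infty}\lesssim\sqrt{d/n}$ and $\|T\|\lesssim d/n$. Apply (9) to both terms, conditioning on $E$ for the second. This gives
$$\|N\|_u\lesssim\frac{\sqrt{dL}}n+\frac{dL^2}{n^2}\lesssim\frac{\sqrt{dL}}n .$$
For large $C_2$, we get $\|N\|_u\le\nu_d$, so $\mathcal I$ passes. By Lemma 1(c), $\Gamma\circ\Gamma$ has margin $\gamma^2/\bar s$, which exceeds $4\nu_d$ for large $C$. Theorem 1 completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

Put $m=\lfloor d/2\rfloor$, $r=\lfloor s/2\rfloor\ge2$, $q=\lfloor m/r\rfloor$ and $w=4\gamma/r$. Fix $r$ disjoint blocks of size $q$ in $\{m+1,\dots,d\}$. Draw a vector $v$ by choosing, independently in each block, one uniform coordinate and giving it the value $\pm w$ with a uniform sign. All other coordinates are zero. Then $\|v\|_2^2=16\gamma^2/r\le1/4$.

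For $j\le m$, let $\Lambda_{\rm A}=I_d$ and
$$\Lambda_{\rm B}=\begin{cases}I_d+ve_j^\top+e_jv^\top&\text{(covariance graph)},\\ I_d+ve_j^\top+e_jv^\top+\|v\|_2^2\,e_je_j^\top&\text{(GGM)}.\end{cases}$$
These matrices are positive definite with norm at most $2$. The only faulty sensor is $j$, and its row has at most $r+1\le s$ changed entries. We have $(\Gamma u)_j=4\gamma$ and $-\lambda_{\min}(\Gamma)\le4\gamma/\sqrt r<3\gamma$. So (1) holds with $\mu=3\gamma$ and $\delta=1/3$.

Let $p_v$ be the density of one target observation, and let $p_0$ be the standard Gaussian density. Let $v'$ be an independent copy of $v$, and put $\omega=v^\top v'\in[-1/4,1/4]$. For covariance graphs, Gaussian integration gives
$$\int\frac{p_vp_{v'}}{p_0}=\det\big\{I_d-(ve_j^\top+e_jv^\top)(v'e_j^\top+e_jv'^\top)\big\}^{-1/2}=(1-\omega)^{-1}\le(1-2\omega)^{-1/2}.$$
For GGMs, $p_v/p_0=\exp(-x_jv^\top x-x_j^2\|v\|_2^2/2)$. Conditioning on $x_j$, the same integral equals $\mathbb Ee^{\omega x_j^2}=(1-2\omega)^{-1/2}$.

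Let $P_j$ be the law of all the data, averaged over $v$. Let $P_0$ be the law when $\Lambda_{\rm B}=I_d$. The variable $\omega/w^2$ is a sum of $r$ independent terms, each equal to $\pm1$ with probability $1/(2q)$ per sign and zero otherwise. Using $\cosh z-1\le(e^z-1)^2/2$ for $z\ge0$, we get
$$\mathbb E_{P_0}\Big(\frac{dP_j}{dP_0}\Big)^2\le\mathbb E(1-2\omega)^{-n}\le1+\mathbb Ee^{4n\omega}\le1+\exp\Big\{\frac r{2q}\big(e^{4nw^2}-1\big)^2\Big\}.$$
This is at most $1+\sqrt m$ if
$$4nw^2\le\log\big(1+\sqrt{q\log m/r}\big).$$
Since $q\ge m/(2r)$, $r\asymp s$ and $m\asymp d$, the condition holds when $n\le cn^*$ for a small universal $c$.

For any estimator $\hat{\mathcal J}$, the events $\{\hat{\mathcal J}=\{j\}\}$ are disjoint. Two applications of Cauchy–Schwarz give
$$\frac1m\sum_{j\le m}P_j(\hat{\mathcal J}=\{j\})\le\frac1m\sum_{j\le m}\sqrt{(1+\sqrt m)\,P_0(\hat{\mathcal J}=\{j\})}\le\sqrt{\frac{1+\sqrt m}m}<\frac12,$$
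because $m\ge25$. Some pair $(j,v)$ therefore has success probability below $1/2$. ∎

### C.2 Proof of Proposition 2

Let $\theta=1/\log d$, and let $v$ have $s$ entries equal to $w=4\gamma/s$ among its first $d-1$ coordinates and zeros elsewhere. Put
$$\Lambda_{\rm A}=\operatorname{diag}(1,\dots,1,\theta^2),\qquad\Lambda_{\rm B}=\Lambda_{\rm A}+ve_d^\top+e_dv^\top .$$
Since $\|v\|_2\le\theta/2$, both matrices are positive definite with norm at most $2$. As in Section C.1, (1) holds with $\mu=3\gamma$ and $\delta=1/3$.

Let $\hat\Delta$ be the difference of the empirical covariances, $\hat\Gamma=|\hat\Delta|$ and $\sigma=n^{-1/2}$. Two bounds hold with probability $1-o(1)$. First, Bernstein's inequality gives
$$\max_{i\in\mathcal I}\hat\Gamma_{di}\le w+O(\theta\sigma\sqrt{\log d})\le(4\sqrt c+o(1))\,\sigma.$$
Second, condition on the readings of a healthy sensor $i$. The $d-2$ entries $\hat\Delta_{il}$ with $l\in\mathcal I\setminus\{i\}$ are then i.i.d. centered Gaussians. Since $n\ge C\log d$, their variance is $\gtrsim\sigma^2$ except with probability $o(1/d)$. Concentration and a union bound give $(\hat\Gamma u)_i\ge c'k\sigma$ for all $i\in\mathcal I$, with a universal $c'>0$.

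Suppose that, for some $\mu\ge0$, a QP solution $z$ has support $\mathcal I$. First-order optimality gives
$$(\hat\Gamma z)_d\ge(\hat\Gamma z)_i+\mu z_i\qquad\text{for every }i\in\mathcal I.$$
Averaging over $i$ yields $(\hat\Gamma z)_d\ge u^\top\hat\Gamma z/k\ge c'\sigma$. For small $c$, this contradicts the first bound. ∎
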